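# When does the polydisc transform carry Pinsker's theorem to the Poisson case?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The polydisc transform links the estimation of $n$ Poisson means under information-normalized quadratic loss with the estimation of $2n$ Gaussian means under quadratic loss. MacGibbon [9] used this link to pass from Pinsker's theorem to a Poisson analogue on $\ell_1$-ellipsoids. We ask when such a passage is possible on compact convex sets that are rectangularly convex at the origin. A dimension-free inequality shows that the two minimax risks, suitably normalized, are asymptotically equal if and only if linear estimators are asymptotically minimax in the Poisson problem. It is not enough that they be so in the Gaussian problem. For the convex hull of $e^{\beta n}$ random hyperrectangles, whose sides are typical exponential samples, we find in each problem the exact threshold in $\beta$ for linear estimators to be asymptotically minimax. The Poisson threshold is strictly the larger. On permutation invariant sets of growing dimension, the two Pinsker properties are equivalent.

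*Keywords and phrases:* Constrained Poisson mean, linear minimax risk, polydisc transform, maximal correlation, random polytope.

*AMS subject classifications:* Primary 62C20; secondary 62F12, 62B10.

## 1. Introduction

This work starts from a parallel discovered by Johnstone and MacGibbon [7, 8]. They considered a Poisson mean known to lie in a set $T\subset\mathbb R^n_+$, together with a Gaussian mean known to lie in the polydisc preimage $\Omega\subset\mathbb R^{2n}$ of $T$. When $n$ is fixed and the sets are dilated, the second-order terms of both minimax risks are given by the principal Dirichlet eigenvalue of $\Omega$.

Linear estimators behave alike in the two problems. Donoho, Liu and MacGibbon [2] showed that they are minimax within a factor of about 1.25 on compact, convex, orthosymmetric and quadratically convex sets of Gaussian means. The Poisson counterpart is in [7]. On ellipsoids, Pinsker [13] showed that the Gaussian factor tends to 1 with the noise level; see Allard [1] for a recent quantitative version.

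MacGibbon [9] argued for a Poisson analogue of Pinsker's theorem in two steps. The first is that the Poisson and Gaussian minimax risks are asymptotically equal, which is relation (2.15) of [9]. The second is Pinsker's theorem itself. The first step is drawn from expansions in fixed dimension, but it is applied as the dimension grows.

This suggests two questions. For which convex sets are the two minimax risks asymptotically equal? And does asymptotic minimaxity of linear estimators pass from the Gaussian problem to the Poisson problem?

Section 2 answers the first question for compact convex sets that are rectangularly convex at 0. The two risks are asymptotically equal exactly when the Poisson analogue of Pinsker's theorem holds. Thus the first step in [9] is equivalent to the conclusion drawn from it.

Section 3 answers the second question: in general no, but yes for permutation invariant sets of growing dimension. The counterexamples are random polytopes, and they do not contradict the conclusion of [9] for ellipsoids. The idea behind them comes from information theory, where random codes are known to imitate an independent input [4, 15], and where their Bayes risk in Gaussian noise is known to have a phase transition (Merhav, Guo and Shamai [10]). Here the risk must be controlled over the whole convex hull of a code, and in two experiments.

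## 2. Equality of the Poisson and Gaussian minimax risks

We first fix the two problems. Call $T\subset\mathbb R_+^n$ a *body* if it is compact and convex, has nonempty interior, and contains the hyperrectangle $[0,\tau]=\prod_i[0,\tau_i]$ whenever it contains $\tau$.

In the Poisson problem, $X_1,\dots,X_n$ are independent with means $\tau_i>0$, where $\tau\in T$. The loss is $\sum_i(\delta_i-\tau_i)^2/\tau_i$, and the minimax risk is denoted by $\rho_P(T)$.

In the Gaussian problem, we identify $\mathbb R^{2n}$ with $\mathbb C^n$ and observe $Y=\omega+\zeta$, where the $2n$ real coordinates of $\zeta$ are independent $N(0,1/2)$. The mean lies in
$$\Omega=\{\omega:(|\omega_1|^2,\dots,|\omega_n|^2)\in T\}.$$
The minimax risk under the loss $|\hat\omega-\omega|^2$ is denoted by $\rho_G(T)$. In the notation of [9] this is $\frac12\rho_G(\sqrt2\,\Omega)$, so relation (2.15) there reads $\rho_P\sim\rho_G$.

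The linear rules $(c_iX_i)$ and $(c_iY_i)$ both have risk $\sum_i\{c_i^2+(1-c_i)^2\tau_i\}$. The minimax risk among them is therefore the same in both problems. By [2, 7] it equals
$$\rho_L(T)=\max_{\tau\in T}J(\tau),\qquad J(\tau)=\sum_i\frac{\tau_i}{1+\tau_i}.\tag{2.1}$$
A sequence of bodies has the *Poisson Pinsker property* if $\rho_L/\rho_P\to1$, and the *Gaussian Pinsker property* if $\rho_L/\rho_G\to1$.

We next recall the associated Bayes problems (cf. [7]). Let $e_j$ be the $j$th unit vector. We use the identity [5]
$$E_\tau[\tau_jf(X)]=E_\tau[X_jf(X-e_j)].\tag{2.2}$$
Letting $\tau_i\downarrow0$ shows that an estimator with bounded risk on a body has $\delta_i(x)=0$ whenever $x_i=0$. We may therefore write $\delta_i(x)=x_ih_i(x-e_i)$. By (2.2) the risk is
$$R(h,\tau)=\sum_iE_\tau\big[(X_i+1)h_i(X)^2-2\tau_ih_i(X)+\tau_i\big],\tag{2.3}$$
and we use this formula also when some $\tau_i$ vanish.

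For a prior $F$ with marginal mass function $p$, let $r_P(F)=\inf_h\int R(h,\tau)\,F(d\tau)$. The minimizing rules are those satisfying
$$h_i(x)=\frac{E[\tau_i\mid X=x]}{x_i+1}=\frac{p(x+e_i)}{p(x)}\qquad\text{whenever }p(x)>0.\tag{2.4}$$
Any other rule $h'$ has excess Bayes risk $\sum_iE[(X_i+1)(h_i'-h_i)^2]$.

If $T\subset[0,b]^n$, projecting $h_i(x)$ onto $[0,b/(x_i+1)]$ does not increase (2.3) on $T$. The rules so restricted form a convex set $\mathcal H_b$, compact under pointwise convergence. On $\mathcal H_b\times T$ the risk is continuous, and it is convex in $h$. The minimax theorem gives a saddle point $(h,F)$, and in particular $\rho_P(T)=\max_Fr_P(F)$ over priors on $T$.

Let $r_G(F)$ be the Gaussian Bayes risk when $(|\omega_i|^2)$ has law $F$ and the phases of the $\omega_i$ are independent and uniform. Averaging a least favorable prior over the phases cannot lower its Bayes risk, so $\rho_G(T)=\max_Fr_G(F)$.

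**Theorem 2.1.** *For every $n$ and every body $T\subset\mathbb R_+^n$, we have $\rho_P\le\rho_G\le\rho_L$ and*
$$\rho_L-\rho_P\le14\,\rho_L^{3/4}\,(\rho_G-\rho_P)^{1/4}.\tag{2.5}$$
*Hence a sequence of bodies, of arbitrary dimensions, satisfies $\rho_G/\rho_P\to1$ if and only if it has the Poisson Pinsker property. In that case it also has the Gaussian Pinsker property.*

The substance of the theorem is (2.5). We show that a small gap $\rho_G-\rho_P$ forces the minimax shrinkage factors $h_i(X)$ to be nearly constant given $\tau$, under the least favorable prior. Convexity of $T$ then forces the minimax risk to be nearly $\rho_L$.

Two lemmas are needed. Both use the Poisson mixture representation of the noncentral chi-square law, familiar in shrinkage theory since James and Stein [6]. Given $(\tau,X)$, let the $S_i$ be independent gamma variables with shapes $X_i+1$ and unit scale. Given $\tau$, the pair $(X_i,S_i)$ then has density
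$$e^{-\tau_i-s}\,\frac{(\tau_is)^x}{x!^2}.\tag{2.6}$$
Thus $S_i$ has density $e^{-\tau_i-s}u(\tau_is)$, where $u(z)=\sum_{x\ge0}z^x/x!^2$.

**Lemma 2.2.** *Let $F$ have compact support, let $h$ satisfy (2.4), and put $g_i(S)=E[h_i(X)\mid S]$. Then*
$$r_G(F)-r_P(F)=\sum_iE\big[S_i\,(h_i(X)-g_i(S))^2\big].$$

*Proof.* The density of $Y_i$ given $\omega_i$ is $\pi^{-1}e^{-\tau_i-|y|^2}e^{y\bar\omega_i+\bar y\omega_i}$. The average of the last factor over the phase of $\omega_i$ is $u(\tau_i|y|^2)$. Hence we may identify $|Y_i|^2$ with $S_i$, and the phases of $Y$ are uniform and independent of $(\tau,S)$.

Differentiating the same average in $\bar y$ and using (2.6) gives
$$E[\omega_i\mid Y,\tau]=Y_i\,\frac{\tau_iu'(\tau_iS_i)}{u(\tau_iS_i)}=Y_i\,E\Big[\frac{\tau_i}{X_i+1}\,\Big|\,S,\tau\Big].$$
Since $\tau$ and $S$ are independent given $X$, it follows that $E[\omega_i\mid Y]=Y_ig_i(S)$. Therefore $r_G(F)=\sum_iE[\tau_i-S_ig_i^2]$. On the other hand,
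$$r_P(F)=\sum_iE[\tau_i-(X_i+1)h_i^2]=\sum_iE[\tau_i-S_ih_i^2].$$
Subtracting proves the lemma. □

**Lemma 2.3.** *For every $\tau$ and $i$, and all bounded functions $\phi$ and $\psi$,*
$$\min_{a\in\mathbb R}E_\tau\big[(X_i+1)(\phi(X)-a)^2\big]\le2\,E_\tau\big[S_i(\phi(X)-\psi(S))^2\big].$$

*Proof.* Weight the law of $(X,S)$ by $S_i/(1+\tau_i)$. Under the new law, it suffices to prove
$$\operatorname{Var}E[\phi(X)\mid S]\le\tfrac12\operatorname{Var}\phi(X).\tag{2.7}$$
This says that the squared maximal correlation of $X$ and $S$ is at most $1/2$. The pairs $(X_j,S_j)$ remain independent. By Witsenhausen's theorem [14], the maximal correlation for independent pairs is the largest of the individual maximal correlations.

We may thus take a single pair, with $\tau>0$. The law of $X$ given $S=s$ is proportional to $z^x/x!^2$, where $z=\tau s$. The law of $S$ given $X=x$ is gamma with shape $x+\alpha$, where $\alpha$ is 1 or 2.

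Let $H_x=\sum_{k=1}^x1/k$ and $w(z)=\sum_xH_xz^x/x!^2$. With a dot denoting differentiation in $\log z$, the power series give $\ddot u=zu$ and $\ddot w=zw+\dot u$. Hence $u\dot w-w\dot u$ has derivative $u\dot u$. It vanishes at $z=0$, so it equals $(u^2-1)/2$. Consequently
$$\operatorname{Cov}(H_X,X\mid S=s)=\frac{u\dot w-w\dot u}{u^2}=\frac12\big(1-u^{-2}\big)\le\frac12.$$

Put $[\phi]=\sup_x(x+1)|\phi(x+1)-\phi(x)|$. If $[\phi]\le1$, then $H+\phi$ and $H-\phi$ are nondecreasing, so each has nonnegative conditional covariance with $X$. It follows that
$$\Big|\frac{d}{d\log s}E[\phi(X)\mid S=s]\Big|=\big|\operatorname{Cov}(\phi(X),X\mid S=s)\big|\le\tfrac12 .$$
Gamma variables with shapes $x+\alpha$ and $x+\alpha+1$ can be coupled monotonically, and their expected logarithms differ by $1/(x+\alpha)\le1/(x+1)$. The operator $K\phi=E[\,E[\phi(X)\mid S]\mid X]$ therefore satisfies $[K\phi]\le[\phi]/2$.

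For finitely supported $\phi$ this gives $\operatorname{Var}K^k\phi\le4^{-k}[\phi]^2EH_X^2$ for every $k$. We finish with a standard spectral argument (cf. [12]). The operator $K$ is self-adjoint and nonnegative on $L^2$, so the spectral measure of $\phi-E\phi$ is carried by $[0,1/2]$. This is enough for (2.7) when $\phi$ has finite support, and such functions are dense in $L^2$. □

*Proof of Theorem 2.1.* Clearly $\rho_G\le\rho_L$. Let $(h,F)$ be a saddle point of the Poisson problem, with $h\in\mathcal H_b$. Write $E$ for expectation under the joint law of $(\tau,X)$, and put
$$\Delta=\rho_G-\rho_P,\qquad d_j(\tau)^2=\min_aE_\tau[(X_j+1)(h_j(X)-a)^2].$$
Since $\Delta\ge r_G(F)-r_P(F)$, the two lemmas show that $\Delta\ge0$ and
$$E\sum_jd_j(\tau)^2\le2\Delta.\tag{2.8}$$

*Step 1: the first-order condition.* The function $R(h,\cdot)$ is smooth, and it attains its maximum over the convex set $T$ at $F$-almost every $\tau$. For every $\mu\in T$ we therefore have
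$$\sum_j\mu_jE[\partial_jR]\le\sum_jE[\tau_j\partial_jR].\tag{2.9}$$
Put $D_{ij}=h_i(X+e_j)-h_i(X)$ and $D_j=D_{jj}$. Since $\partial_jE_\tau f(X)=E_\tau[f(X+e_j)-f(X)]$, differentiating (2.3) gives
$$\begin{aligned}\partial_jR={}&E_\tau\big[1-2h_j(X)+h_j(X+e_j)^2\big]\\&+\sum_iE_\tau\Big[D_{ij}\big\{(X_i+1)\big(h_i(X+e_j)+h_i(X)\big)-2\tau_i\big\}\Big].\end{aligned}\tag{2.10}$$

For $f$ of polynomial growth we have the two identities
$$\begin{aligned}E[\tau_if(X)]&=E[(X_i+1)h_i(X)f(X)],\\ E[\tau_j\tau_if(X)]&=E\big[\tau_j(X_i+1+1_{\{i=j\}})\,h_i(X+e_j)f(X)\big].\end{aligned}$$
The first is (2.4). The second follows by applying (2.2), then the first identity, then (2.2) in reverse.

By the first identity, the sum over $i$ in (2.10) has expectation $\sum_iE[(X_i+1)D_{ij}^2]\ge0$. Hence
$$E[\partial_jR]\ge E(1-h_j)^2+2E[h_jD_j]=E(1-h_j)^2+2E\Big[\frac{\tau_jD_j}{X_j+1}\Big].$$
By the second identity, the same sum multiplied by $\tau_j$ has expectation
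$$-\sum_iE[\tau_j(X_i+1)D_{ij}^2]-2E[\tau_jh_j(X+e_j)D_j]\le-2E\Big[\frac{\tau_j^2D_j}{X_j+2}\Big].$$
Also, by (2.2) and (2.3),
$$\sum_jE\big[\tau_j\{1-2h_j(X)+h_j(X+e_j)^2\}\big]=\rho_P-\sum_jEh_j^2 .$$
Substitute these relations in (2.9) and use $h_j^2+\mu_j(1-h_j)^2\ge\mu_j/(1+\mu_j)$. We obtain
$$J(\mu)-\rho_P\le-2\sum_jE\Big[\Big(\frac{\mu_j\tau_j}{X_j+1}+\frac{\tau_j^2}{X_j+2}\Big)D_j\Big].\tag{2.11}$$

*Step 2: summation by parts.* By (2.2), the $j$th expectation in (2.11) equals $E[(\mu_jA_j+B_j)h_j(X)]$, where
$$A_j=1_{\{X_j\ge1\}}-\frac{\tau_j}{X_j+1},\qquad B_j=\frac{\tau_jX_j}{X_j+1}-\frac{\tau_j^2}{X_j+2}.$$
Both have mean zero given $\tau$. Dropping the index $j$, we claim that
$$\max\Big\{E_\tau\frac{A^2}{X+1},\;E_\tau\frac{B^2}{X+1}\Big\}\le\frac{300\,\tau}{1+\tau}.\tag{2.12}$$
For $\tau\le1$ this follows from $E_\tau A^2\le\tau+\tau^2$ and $|B|\le\tau$. For $\tau\ge1$, both $|A|$ and $|B|$ are at most $\tau(|X-\tau|+1)/(X+1)$. Use $(x+1)^{-3}\le6/\{(x+1)(x+2)(x+3)\}$ and apply (2.2) three times. The left side of (2.12) is then at most
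$$6\tau^{-1}E_\tau(|X-\tau|+4)^2\le6\tau^{-1}(\sqrt\tau+4)^2\le150,$$
which proves the claim.

Because $A_j$ and $B_j$ have conditional mean zero, we may subtract from $h_j(X)$ the constant that defines $d_j(\tau)$. Suppose that all $\mu_j\le M$. The Cauchy–Schwarz inequality, with (2.8), (2.12) and $EJ(\tau)\le\rho_L$, then gives
$$J(\mu)-\rho_P\le2(1+M)\sqrt{300\rho_L}\,\sqrt{2\Delta}\le49(1+M)\sqrt{\rho_L\Delta}.$$

*Step 3: the choice of $\mu$.* Let $\tau^*$ attain (2.1), and take $\mu_j=\min(\tau_j^*,M)$. Then $\mu\in T$ and $J(\mu)\ge\rho_LM/(1+M)$. For every $M\ge0$, therefore,
$$\rho_L-\rho_P\le\frac{\rho_L}{1+M}+49(1+M)\sqrt{\rho_L\Delta}.$$
If $\Delta=0$, let $M\to\infty$. Otherwise take $1+M=(\rho_L/\Delta)^{1/4}/7$. This proves (2.5) unless that number is less than 1, in which case the right side of (2.5) already exceeds $\rho_L$. The assertions about sequences follow at once. □

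**Remark 2.1.** On the cube $[0,m]^n$, each of the three risks is $n$ times its one-dimensional value. Moreover $\rho_P<\rho_L$, since projecting the linear minimax rule into $\mathcal H_m$ strictly lowers its maximum risk. By (2.5), $\rho_G/\rho_P$ is a constant greater than 1, whatever the dimension.

## 3. Some results on passing from the Gaussian to the Poisson Pinsker property

Theorem 2.1 gives one implication between the two Pinsker properties. The passage made in [9] is in the other direction, which we now examine.

Fix $m>0$ and put $c=m/(1+m)$. Let $\xi$ be exponential with mean $m$. If the $\tau_i$ are independent copies of $\xi$, the Bayes rules of Section 2 are $cX$ and $cY$, and both Bayes risks equal $nc$.

We treat the two problems together. Let $*$ stand for $P$ or $G$, and let $Z$ stand for $X$ or $S$ accordingly. For one coordinate, the conditional densities and the marginal densities under the exponential prior are
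$$\begin{aligned}k_P(x\mid v)&=e^{-v}v^x/x!,& q_P(x)&=(1-c)c^x,\\ k_G(s\mid v)&=e^{-v-s}u(vs),& q_G(s)&=(1-c)e^{-(1-c)s}.\end{aligned}$$
Put $\ell_*(z,v)=k_*(z\mid v)/q_*(z)$. The mutual information between $\xi$ and one observation is $I_*=E\log\ell_*(Z,\xi)$. We have
$$0<I_G<I_P<\infty.\tag{3.1}$$
Indeed, $S$ and $\xi$ are correlated, and $X$ has finite entropy. Also $I_P-I_G$ is the conditional information $I(\xi;X\mid S)$. This is positive because $X$ is nondegenerate given $S$, while $\xi$ given $(X,S)$ is gamma with shape $X+1$.

Define the set of typical vectors
$$\mathcal A_n=\Big\{v\in(0,\infty)^n:\ \frac1n\sum_iv_i\le m+n^{-1/3},\quad\frac1n\sum_iv_i^2\le2m^2+n^{-1/3}\Big\}.$$
By Chebyshev's inequality, a sample of $n$ copies of $\xi$ lies in $\mathcal A_n$ with probability tending to 1. For $\beta>0$ let $N=\lceil e^{\beta n}\rceil$. Let $v^1,\dots,v^N$ be independent such samples, each conditioned to lie in $\mathcal A_n$. The convex hull of the hyperrectangles $[0,v^k]$ is a body, which we denote by $T_n$.

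**Theorem 3.1.** *Fix $m>0$ and $\beta>0$. As $n\to\infty$, $\rho_L(T_n)/n\to c$ in probability. For $*=P$ and for $*=G$ the following hold.*

*(i) If $\beta>I_*$, then $\rho_*(T_n)/n\to c$ in probability.*

*(ii) If $\beta<I_*$, there is an $\eta>0$ such that $\rho_*(T_n)\le(c-\eta)n$ for all large $n$ and every choice of $v^1,\dots,v^N\in\mathcal A_n$.*

*In particular, taking $I_G<\beta<I_P$ yields a sequence of bodies with*
$$\rho_L/\rho_G\to1\qquad\text{and}\qquad\liminf\rho_L/\rho_P>1.$$

For part (ii) we need to know what a nearly least favorable prior must look like. Write $\mathrm{KL}$ for Kullback–Leibler divergence, and let $U$ be an independent uniform index in $\{1,\dots,n\}$.

**Lemma 3.2.** *Let $n\to\infty$, possibly along a subsequence. Let $F_n$ be compactly supported priors on $\mathbb R^n_+$ with $E\sum_i\tau_i\le nm+o(n)$ and $r_*(F_n)\ge nc-o(n)$. Then the marginal law $\mathcal L(Z)$ satisfies*
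$$\mathrm{KL}\big(\mathcal L(Z)\,\|\,q_*^{\otimes n}\big)=o(n).$$

*Proof.* The linear rule with factor $c$ has Bayes risk at most $nc+o(n)$, so its excess Bayes risk is $o(n)$.

In the Gaussian case, let $\gamma$ be the centered normal law on $\mathbb R^{2n}$ with independent coordinates of variance $(1+m)/2$, and let $f=d\mathcal L(Y)/d\gamma$. Then $\nabla\log f(Y)=2(E[\omega\mid Y]-cY)$. The Gaussian logarithmic Sobolev inequality [3] gives
$$\mathrm{KL}(\mathcal L(Y)\|\gamma)\le\frac{1+m}4\,E|\nabla\log f(Y)|^2=(1+m)\,E\big|E[\omega\mid Y]-cY\big|^2=o(n).$$
Passing from $Y$ to $S$ cannot increase the divergence.

In the Poisson case, the excess risk formula gives $\sum_iE(h_i-c)^2=o(n)$, and hence $\sum_iE|h_i-c|=o(n)$. Let $p_i$ be the conditional mass function of $X_i$ given the other coordinates. Note that $p(x)=0$ implies $p(x+e_i)=0$. By (2.4), therefore,
$$E\sum_{x\ge0}|p_U(x+1)-c\,p_U(x)|\to0.$$
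Solving the recursion and normalizing shows that every mass function $p'$ satisfies
$$\|p'-q_P\|_1\le\frac2{1-c}\sum_x|p'(x+1)-c\,p'(x)|.$$
Thus $p_U\to q_P$ in probability. Shannon entropy, denoted $\mathrm{Ent}$, is nonnegative and lower semicontinuous. The chain rule and Fatou's lemma give
$$\mathrm{Ent}(X)\ge\sum_iE\,\mathrm{Ent}(p_i)\ge n\,\mathrm{Ent}(q_P)-o(n).$$
Finally, $-\log q_P$ is affine and increasing, so $-\sum_iE\log q_P(X_i)\le n\,\mathrm{Ent}(q_P)+o(n)$. Subtracting proves the lemma. □

*Proof of Theorem 3.1.* Jensen's inequality gives $\rho_L(T_n)\le nc+o(n)$. The barycenter $\bar v$ of the $v^k$ belongs to $T_n$. Its coordinates are identically distributed, with mean tending to $m$ and variance $O(1/N)$. Hence $J(\bar v)/n\to c$ in probability, which proves the first assertion. From now on we omit the subscript $*$ from $k$, $q$ and $\ell$.

*Proof of (i).* Let $Q_n$ be the marginal law of $Z$ under the uniform prior on $v^1,\dots,v^N$. We first show that
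$$E\|Q_n-q^{\otimes n}\|_1\to0.\tag{3.2}$$
This is the soft covering lemma [4, 15], and we include its short proof. By coupling, replacing the $v^k$ with unconditioned exponential samples changes the left side by $o(1)$. After this replacement, the density of $Q_n$ relative to $q^{\otimes n}$ at $z$ is the average of the $N$ independent variables $\prod_i\ell(z_i,v_i^k)$, each of mean 1.

Choose $I_*<\beta'<\beta$, and split each variable according to whether it exceeds $e^{n\beta'}$. Bounding the lower part by its variance and the upper part by its mean gives
$$E\|Q_n-q^{\otimes n}\|_1\le\Big(\frac{e^{n\beta'}}N\Big)^{1/2}+2\Pr\Big\{\sum_i\log\ell(Z_i,\xi_i)>n\beta'\Big\}+o(1).$$
Here the $(Z_i,\xi_i)$ are independent copies of the one-coordinate pair. The law of large numbers now proves (3.2).

To turn (3.2) into a risk bound, we split the observation into two conditionally independent parts and use one to evaluate an estimator based on the other. This device is familiar from unbiased risk estimation; see [11]. Fix $\theta\in(0,1)$ and put $\lambda=\theta/(1-\theta)$. Let $F$ be the uniform prior on the points $\theta v^k\in T_n$. We compare two laws for a random vector $V$: uniform on the $v^k$, and an exponential sample.

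In the Poisson case, let $X$ and $X'$ be independent given $V$, with means $\theta V$ and $(1-\theta)V$. Let $h$ be the Bayes rule for $F$, and put
$$\Phi=\sum_i\big[(X_i+1)h_i(X)^2+\lambda X_i'\,(1-2h_i(X))\big].$$
In the Gaussian case, let $\omega$ have squared moduli $V_i$ and uniform phases. Let $Y=\sqrt\theta\,\omega+\zeta$ and $Y'=\sqrt{1-\theta}\,\omega+\zeta'$, with independent noises. Let $\hat\omega$ be the Bayes rule for $F$, and put
$$\Phi=|\hat\omega(Y)-\sqrt\lambda\,Y'|^2-n\lambda.$$

In each case $E[\Phi\mid V]$ is the risk of the chosen rule at $\theta V$. Hence $E\Phi=r_*(F)$ under the first law of $V$, and $E\Phi\ge n\theta m/(1+\theta m)$ under the second.

The posterior mean formulas and the definition of $\mathcal A_n$ give $\sum_i(x_i+1)h_i(x)^2=O(n)$ and $|\hat\omega(y)|^2=O(n)$, uniformly in the data and in the $v^k$. Thus $|\Phi|$ is at most a constant times $n+\sqrt n\,|X'|$ in the Poisson case, and a constant times $n+|Y'|^2$ in the Gaussian case. It follows that $E\Phi^2=O(n^2)$ under both laws.

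The pair of observations can be generated from a single $Z$ with parameter $V$ by a randomization that does not depend on $V$. In the Poisson case this is binomial thinning. In the Gaussian case one attaches uniform phases to the $\sqrt{S_i}$ and rotates the resulting vector together with an independent noise vector. The two laws of the pair are therefore within $\|Q_n-q^{\otimes n}\|_1$ of each other in $L^1$. By the Cauchy–Schwarz inequality,
$$\rho_*(T_n)\ge r_*(F)\ge\frac{n\theta m}{1+\theta m}-O(n)\,\|Q_n-q^{\otimes n}\|_1^{1/2}.$$
Use (3.2) and let $\theta\uparrow1$. Since $\rho_*\le\rho_L$, this proves (i).

*Proof of (ii).* Suppose that the conclusion fails. Along a subsequence there are then points $v^k\in\mathcal A_n$ and priors $F_n$ on $T_n$ with $r_*(F_n)\ge nc-o(n)$. We shall deduce that $\beta\ge I_*$.

By Lemma 3.2, and the convexity and superadditivity of divergence from a product law,
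$$\mathrm{KL}(\mathcal L(Z_U)\|q)\le n^{-1}\mathrm{KL}(\mathcal L(Z)\|q^{\otimes n})\to0.$$
For $t>0$ we have
$$E_\tau e^{-tX_i}=e^{-\tau_i(1-e^{-t})},\qquad E_\tau e^{-tS_i}=\frac{e^{-\tau_it/(1+t)}}{1+t}.\tag{3.3}$$
So the Laplace transform of $\tau_U$ converges on $(0,1)$ to that of $\xi$. The laws of $\tau_U$ are tight, so $\tau_U\to\xi$ in law. In particular, $\liminf E\tau_U^2\ge2m^2$.

We next show that the prior is concentrated near the points $v^k$. Each $\tau\in T_n$ lies coordinatewise below some convex combination $\sum_ka_kv^k$. Hence
$$\sum_ka_k|v^k-\tau|^2\le\sum_ka_k|v^k|^2-|\tau|^2\le n(2m^2+n^{-1/3})-|\tau|^2.$$
Let $V$ now denote the point $v^k$ nearest to $\tau$, with ties broken by index. Then $E(V_U-\tau_U)^2\to0$. Consequently $(Z_U,V_U)$ converges in law to the one-coordinate pair $(Z,\xi)$.

Fix $\epsilon>0$. The function
$$W(z)=\frac1N\sum_k\prod_i\ell(z_i,v_i^k+\epsilon)$$
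has mean 1 under $q^{\otimes n}$. Jensen's inequality gives $E\log W(Z)\le\mathrm{KL}(\mathcal L(Z)\|q^{\otimes n})=o(n)$. Keeping only the term of $W$ that corresponds to $V$, we get
$$E\log\ell(Z_U,V_U+\epsilon)\le\beta+o(1).$$

The integrand is continuous, and $|\log\ell(z,v+\epsilon)|\le C_\epsilon(1+z^{3/2}+v^{3/2})$. In the Gaussian case this bound follows from $1\le u(z)\le e^{2\sqrt z}$. Since $Z_U$ and $V_U$ have bounded second moments, we may pass to the limit:
$$\beta\ge E\log\ell(Z,\xi+\epsilon)=I_*-E\,\mathrm{KL}\big(k(\cdot\mid\xi)\,\|\,k(\cdot\mid\xi+\epsilon)\big).$$
In the Poisson case the last divergence is $\xi\log\{\xi/(\xi+\epsilon)\}+\epsilon\le\epsilon$. In the Gaussian case it is no larger, because $S$ is a randomization of $X$. Letting $\epsilon\downarrow0$ gives $\beta\ge I_*$, which proves (ii).

The final assertion follows from (i), (ii) and (3.1). □

The bodies just constructed are not symmetric, and some asymmetry is unavoidable.

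**Theorem 3.3.** *For each $n$, let $T_n\subset\mathbb R^n_+$ be a body invariant under permutations of the coordinates. Then the sequence $(T_n)$ has the Gaussian Pinsker property if and only if it has the Poisson Pinsker property.*

*Proof.* One implication is in Theorem 2.1. For the other, assume the Gaussian property.

We begin with a truncation of the exponential prior. Let $G_\epsilon$ be the law of $\min\{(\xi-\epsilon)_+,1/\epsilon\}$, and let $p_\epsilon$ be the corresponding Poisson mixture. In one dimension,
$$r_P(G_\epsilon)=\int\tau\,dG_\epsilon-\sum_{x\ge0}\frac{(x+1)p_\epsilon(x+1)^2}{p_\epsilon(x)}\longrightarrow\frac m{1+m}\qquad(\epsilon\downarrow0).\tag{3.4}$$
Indeed, each term converges, and by Jensen's inequality the terms with $x\ge x_0$ sum to at most $2m^2/(x_0+1)$.

Let $m_n=\max_{\tau\in T_n}n^{-1}\sum_i\tau_i$. Averaging over permutations shows that $[0,m_n]^n\subset T_n$, and so $\rho_L(T_n)=nm_n/(1+m_n)$. By passing to subsequences, we may suppose that $m_n$ converges in $[0,\infty]$.

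If $m_n\to0$, the point mass at $(m_n,\dots,m_n)$ has $r_P=nm_ne^{-m_n}\sim\rho_L(T_n)$. If $m_n\to\infty$, each prior $G_\epsilon^{\otimes n}$ is eventually supported in $T_n$, and (3.4), with $m$ arbitrarily large, gives $\rho_P/n\to1$.

It remains to treat $m_n\to m\in(0,\infty)$. Take least favorable priors for the Gaussian problem. Lemma 3.2 gives $\mathrm{KL}(\mathcal L(S)\|q_G^{\otimes n})=o(n)$. Therefore events that are exponentially unlikely under $q_G^{\otimes n}$ have probability tending to 0 under $\mathcal L(S)$. By Hoeffding's inequality, for each $t>0$,
$$\frac1n\sum_ie^{-tS_i}\to\int e^{-ts}q_G(s)\,ds\quad\text{in probability}.$$
Given $\tau$, this average has variance at most $1/n$. By (3.3), the empirical law of $\tau_1,\dots,\tau_n$ converges weakly, in probability, to the law of $\xi$. We can thus choose points $w^n\in T_n$ whose empirical distribution functions converge uniformly to that of $\xi$.

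The upper tail of $G_\epsilon$ lies below that of $\xi$ by a fixed positive amount on $[0,1/\epsilon]$, and it vanishes beyond. By the Glivenko–Cantelli theorem, with probability tending to 1 a sample of size $n$ from $G_\epsilon$ lies coordinatewise below a permutation of $w^n$. It then belongs to $T_n$.

Rules in $\mathcal H_{1/\epsilon}$ have risk $O(n)$ uniformly on $[0,1/\epsilon]^n$. So conditioning $G_\epsilon^{\otimes n}$ on $T_n$ changes its Bayes risk by $o(n)$. Hence $\liminf\rho_P(T_n)/n\ge r_P(G_\epsilon)$, and (3.4) completes the proof. □

## 4. Conclusion

On compact convex sets that are rectangularly convex at 0, the polydisc transform always carries the Pinsker property from the Poisson problem to the Gaussian one. The two minimax risks are asymptotically equal precisely when the Poisson property holds.

The reverse passage is valid for permutation invariant sets of growing dimension, but it fails in general. A count carries more information about its mean than the corresponding Gaussian modulus does. A parameter set can therefore be rich enough to imitate the exponential prior in the Gaussian experiment while being too small to do so in the Poisson experiment.

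We have not determined the best exponent in (2.5), the behavior at the critical values $\beta=I_*$, or the limiting minimax risks below those values.
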